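# VISCOSITY APPROXIMATION WITHOUT CONTRACTIONS: THE MONOTONE HIERARCHICAL PROBLEMS THAT A DETERMINISTIC ITERATION CAN SOLVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Omega$ be the set of common solutions of a monotone equilibrium problem and a nonexpansive fixed point problem in a real Hilbert space of dimension at least three. The viscosity method solves $z=P_\Omega f(z)$ when $f$ is a contraction. We replace $I-f$ by any everywhere defined maximal monotone operator $A$ of linear growth. We ask when some deterministic method, based on evaluations of the data, converges strongly to a solution of every solvable problem. We prove that this happens if and only if, away from its zeros, $A$ satisfies a tangential strict monotonicity condition and Browder's condition $(S)_+$. In that case the scheme of Iemoto and Takahashi, with one added Tikhonov term, is such a method. In particular, no deterministic method of this kind converges to a solution of every hierarchical fixed point problem, even in $\mathbf R^3$. For $m$ nonexpansive levels above a bounded set $\Omega$, we show that $m+1$ successive limits suffice and that, in dimension at least $m+2$, $m$ limits in general do not.

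2020 Mathematics Subject Classification: Primary 47J25, Secondary 47H05, 90C25, 68Q17

Key words and phrases: Viscosity approximation method, Equilibrium problem, Hierarchical fixed point problem, Condition $(S)_+$, Bilevel convex minimization

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. A bifunction $T:C\times C\to\mathbf R$ defines an equilibrium problem, with solution set
$$EP(T)=\{x\in C: T(x,y)\ge0\text{ for all }y\in C\}.$$
We always impose the usual conditions (A1)–(A4), recalled in Section 2. For a nonexpansive mapping $S:C\to H$ with fixed point set $F(S)$, we put $\Omega=F(S)\cap EP(T)$.

Moudafi's viscosity method [15] approximates a fixed point and also decides which one is obtained. S. Takahashi and W. Takahashi [21] adapted it to $\Omega$. Iemoto and Takahashi then used an averaging step to remove the restriction on the variation of the viscosity coefficients.

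**Theorem 1.1** (Iemoto–Takahashi [12]). *Suppose that $\Omega\ne\emptyset$ and that $f:H\to H$ is a contraction. With $T_r$ the resolvent of $T$, let $x_1\in H$ and*
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\big(\beta_nST_{r_n}x_n+(1-\beta_n)x_n\big).\tag{1}$$
*Assume that $\alpha_n,\beta_n\in[0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $0<\liminf\beta_n\le\limsup\beta_n<1$, $\inf r_n>0$ and $r_{n+1}-r_n\to0$. Then $\{x_n\}$ converges strongly to the solution of $z=P_\Omega f(z)$.*

The equation $z=P_\Omega f(z)$ is the variational inequality for $I-f$ on $\Omega$. Moudafi and Maingé [16] proposed to solve it when $f$ is only nonexpansive. This *hierarchical fixed point problem* includes the minimization of a smooth convex function over the minimizers of another convex function.

The known results are mainly of three kinds.

- Some keep a uniform assumption at the upper level, such as strong monotonicity (Yamada [23]) or the Meir–Keeler condition (Suzuki [20]).
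- Some restrict the lower level, by an error bound (Maingé and Moudafi [14], Xu [22]) or by a summability condition linking it to the parameters (Attouch, Czarnecki and Peypouquet [1]).
- Some conclude, in finite dimensions, only that the distance to the solution set tends to zero (see Cabot [7] and Solodov [19]).

There are also obstructions to computing with a prescribed accuracy; see Neumann [18] and Zhang, Chen, Xu and Zhang [24]. These exclude rates of convergence, but they leave open whether a better iteration could always converge.

In this paper we determine exactly which upper levels can take the place of the contraction. Let $\dim H\ge3$, and let $A$ be an everywhere defined maximal monotone operator of linear growth, for example $A=I-f$ with $f$ nonexpansive. We consider all deterministic methods that know $A$ and $C$ completely and learn about $S$ and $T$ by exact evaluations, including evaluations of resolvents.

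Theorem 3.1 states that one of these methods converges strongly to a solution of every solvable problem if and only if $A$ satisfies two pointwise conditions away from its zeros. When it does, (1) with a Tikhonov term succeeds, with no error bound, coercivity or boundedness assumption. For bounded $C$, the first condition alone characterizes weak convergence. Already for a nonzero translation $f$ of $\mathbf R^3$, every method fails. In Section 4 we apply this to convex minimization and find the number of successive limits needed for a hierarchy with several levels.

Several ideas are borrowed. Condition $(S)_+$ is Browder's [4]. Iterative regularization and weighted averaging for monotone operators go back to Bruck [5, 6], and our combination of limit measures with monotonicity is in the manner of Young measures [9]. The model of computation follows Nemirovsky and Yudin [17]. The device of waiting until a method has committed itself is Gold's [10], and counting successive limits is the viewpoint of Hansen's solvability complexity index [11].

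## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $P_K$ for the metric projection onto a closed convex set $K$. Every nonexpansive $U:H\to H$ satisfies
$$\|(I-U)x-(I-U)y\|^2\le2\langle (I-U)x-(I-U)y,x-y\rangle.\tag{2}$$

The assumptions on $T$ are as follows, for all $x,y,z\in C$:

(A1) $T(x,x)=0$;

(A2) $T(x,y)+T(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}T(tz+(1-t)x,y)\le T(x,y)$;

(A4) $T(x,\cdot)$ is convex and lower semicontinuous.

A *problem* is a triple $(C,S,T)$ as above with $\Omega\neq\emptyset$.

**Lemma 2.1** (Blum–Oettli [3], Combettes–Hirstoaga [8]). *For $r>0$ and $x\in H$ there is exactly one $u=T_rx\in C$ with $rT(u,y)+\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The mapping $T_r$ is firmly nonexpansive, and $F(T_r)=EP(T)$.*

In particular, $\Omega$ is closed and convex. The next lemma is implicit in [12].

**Lemma 2.2.** *For any problem, if $\inf r_n>0$, $y_n\rightharpoonup y$ and $y_n-ST_{r_n}y_n\to0$, then $y\in\Omega$.*

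*Proof.* Put $u_n=T_{r_n}y_n$ and take $p\in\Omega$. Then
$$\|y_n-u_n\|^2\le\|y_n-p\|^2-\|u_n-p\|^2\le\|y_n-p\|^2-\|Su_n-p\|^2\to0.$$
Thus $u_n\rightharpoonup y$ and $u_n-Su_n\to0$, so $y\in F(S)$ by the demiclosedness principle. For $q\in C$ we have $T(q,u_n)\le\langle q-u_n,u_n-y_n\rangle/r_n\to0$, whence $T(q,y)\le0$. With $q_t=tq+(1-t)y$, it follows that $0=T(q_t,q_t)\le tT(q_t,q)$. Now (A3) gives $T(y,q)\ge0$. □

From now on, $A:H\to2^H$ is maximal monotone, $Ax\ne\emptyset$ for all $x$, and there is $L$ such that $\|w\|\le L(1+\|x\|)$ whenever $w\in Ax$. For nonempty closed convex $K$, put
$$VI(K,A)=\{z\in K:\text{some }v\in Az\text{ satisfies }\langle v,y-z\rangle\ge0\text{ for all }y\in K\}.$$
For $A=I-f$, this is the set of solutions of $z=P_Kf(z)$.

**Lemma 2.3** (see [2]). *The sets $Ax$ and $A^{-1}0$ are closed and convex. If $y_n\to y$, $w_n\in Ay_n$ and $w_n\rightharpoonup w$, then $w\in Ay$. A point $z\in K$ belongs to $VI(K,A)$ if and only if $\langle w,y-z\rangle\ge0$ for all $y\in K$ and $w\in Ay$. The set $VI(K,A)$ is closed and convex, and it is nonempty if $K$ is bounded.*

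We call $A$ *rotund at* $x$ if both of the following hold:

(R1) if $v\in Ax$, $w\in Ay$ and $\langle v,y-x\rangle\ge0\ge\langle w,y-x\rangle$, then $y=x$;

(R2) if $y_n\rightharpoonup x$, $w_n\in Ay_n$ and $\limsup\langle w_n,y_n-x\rangle\le0$, then $y_n\to x$.

By monotonicity, both inner products in (R1) must vanish. So (R1) asks for strict monotonicity only in directions orthogonal to $v$. Condition (R2) is $(S)_+$ at $x$, and it is automatic in finite dimensions.

A *method* is a deterministic rule of the following kind. At step $n$ it requests one value $Sx$, $T(x,y)$ or $T_rx$, receives it exactly, and outputs a point of $H$. The requests and outputs are arbitrary functions of $A$, $C$ and the answers received so far. No continuity, computability or bound on memory is assumed. An iteration that uses finitely many evaluations per step becomes a method when its outputs are repeated.

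## 3. Main theorem

We study the iteration $x_1\in H$,
$$\begin{cases}u_n=T_{r_n}x_n,\quad w_n\in Ax_n,\\ x_{n+1}=\alpha_n\big((1-\gamma_n)x_n-w_n\big)+(1-\alpha_n)\big(\beta_nSu_n+(1-\beta_n)x_n\big).\end{cases}\tag{3}$$
For $A=I-f$ and $\gamma_n=0$ it is (1). The conditions on the parameters are:

(C1) $\alpha_n,\beta_n\in[0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $0<\liminf\beta_n\le\limsup\beta_n<1$, and $\inf r_n>0$;

(C2) $\{\gamma_n\}\subset(0,1)$ is nonincreasing, $\gamma_n\to0$, $\alpha_n/\gamma_n\to0$, and $\sum\alpha_n\gamma_n=\infty$.

Condition (C2) does not restrict $\{\alpha_n\}$, since one may take
$$\gamma_n=\tfrac12\max\Big\{\sup_{k\ge n}\sqrt{\alpha_k},\ (1+\alpha_1+\dots+\alpha_n)^{-1}\Big\}.$$

**Theorem 3.1.** *Let $\dim H\ge3$, and let $A$ be an everywhere defined maximal monotone operator of linear growth. The following are equivalent.*

(a) *Some method converges strongly to a point of $VI(\Omega,A)$ for every problem with $VI(\Omega,A)\ne\emptyset$.*

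(b) *$A$ is rotund at every $x$ with $0\notin Ax$.*

(c) *For every problem with $VI(\Omega,A)\ne\emptyset$, every sequence (3) satisfying* (C1) *and* (C2) *converges strongly to the element of least norm in $VI(\Omega,A)$.*

The proof uses four lemmas. The first two give convergence and hold in every dimension.

We begin with an estimate for one step. For $p\in\Omega$ put
$$U_n=ST_{r_n},\qquad b_n=(1-\alpha_n)\beta_n,\qquad \hat w_n=w_n+\gamma_nx_n,\qquad D_n(p)=\langle x_n-U_nx_n,x_n-p\rangle .$$
Then $x_{n+1}=x_n-b_n(x_n-U_nx_n)-\alpha_n\hat w_n$, and $\|x_n-U_nx_n\|^2\le2D_n(p)$ by (2). Choose $\kappa>0$ with $\kappa\le b_n\le1-2\kappa$ for large $n$. Expanding the square and using $\|s+s'\|^2\le\|s\|^2/(1-\kappa)+\|s'\|^2/\kappa$, we obtain for these $n$
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2\kappa^2D_n(p)-2\alpha_n\langle\hat w_n,x_n-p\rangle+\frac{\alpha_n^2}{\kappa}\|\hat w_n\|^2.\tag{4}$$
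Under (C2) we have $\|\hat w_n\|^2=O(1+\|x_n-p\|^2)$ and $\alpha_n/\gamma_n\to0$. Hence, for each $p\in\Omega$ and all large $n$,
$$\begin{aligned}\|x_{n+1}-p\|^2\le{}&(1-\alpha_n\gamma_n)\|x_n-p\|^2-2\kappa^2D_n(p)-2\alpha_n\langle w_n,x_n-p\rangle\\&-2\alpha_n\gamma_n\langle p,x_n-p\rangle+O(\alpha_n^2).\end{aligned}\tag{5}$$

**Lemma 3.1.** *Assume* (C1). *Assume also either* (C2), *or that $\gamma_n=0$ for all $n$ and $A=I-f$ with $f$ nonexpansive. If $z\in VI(\Omega,A)$ and $A$ is rotund at $z$, then $x_n\to z$.*

*Proof.* For each $p\in\Omega$ and all large $n$ we have
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2\kappa^2D_n(p)-2a_n\langle w_n,x_n-p\rangle+a_n\,o(1)(1+\|x_n-p\|),\tag{6}$$
where $a_n\ge0$, $a_n\to0$ and $\sum a_n=\infty$. Under (C2) this follows from (5), with $a_n=\alpha_n$. In the other case (2) gives
$$\|w_n\|^2\le4\langle w_n,x_n-p\rangle+4\|Ap\|\,\|x_n-p\|+2\|Ap\|^2,$$
so (4) gives (6) with $a_n=\alpha_n(1-2\alpha_n/\kappa)$.

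Fix $v\in Az$ with $\langle v,y-z\rangle\ge0$ for all $y\in\Omega$, and put $\rho_n=\|x_n-z\|$. Suppose that $\limsup\rho_n>3\varepsilon>0$. We do not know that $\{x_n\}$ is bounded, so we contract it towards $z$. If $0<t<1$, $y=z+t(x_n-z)$ and $w\in Ay$, then monotonicity and (2) give
$$\langle v,y-z\rangle\le\langle w,y-z\rangle\le t\langle w_n,x_n-z\rangle,\qquad\|y-U_ny\|^2\le2tD_n(z).\tag{7}$$

*Step 1: the distance to $z$ grows slowly.* Put $\tilde\rho_n=\max\{\rho_n,2\varepsilon\}$. We claim that for each $\eta>0$,
$$\tilde\rho_{n+1}\le\tilde\rho_n+\eta a_n\quad\text{for all large }n.\tag{8}$$
If $\rho_n\le\varepsilon$ and $n$ is large, (6) gives $\rho_{n+1}\le2\varepsilon$. Suppose that $\rho_n>\varepsilon$ and $\rho_{n+1}>\rho_n+\eta a_n$ for infinitely many $n$. For these $n$ put $y_n=z+\varepsilon(x_n-z)/\rho_n$. Multiplying (6), with $p=z$, by $\varepsilon/(2\rho_n)$ and using (7), we get
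$$\tfrac12\kappa^2\|y_n-U_ny_n\|^2+a_n\langle v,y_n-z\rangle<a_n(-\eta\varepsilon+o(1)).$$
Thus $a_n>0$, $y_n-U_ny_n\to0$ and $\limsup\langle v,y_n-z\rangle\le-\eta\varepsilon$. By Lemma 2.2, a weak cluster point of $\{y_n\}$ lies in $\Omega$. This contradicts the choice of $v$ and proves (8).

*Step 2: long intervals of almost constant distance.* For each $k\in\mathbf N$ there are arbitrarily large $m<l$ with
$$k\le\sum_{n=m}^{l-1}a_n\le k+1,\qquad\rho_l\ge3\varepsilon,\qquad|\rho_n-\rho_l|\le\varepsilon/k\quad(m\le n\le l).\tag{9}$$
To see this, put $\eta=\varepsilon/(2k(k+1))$. Take any $N$ such that (8) and $0\le a_n\le1$ hold for $n\ge N$. Let $m(l)$ be the largest $m\ge N$ with $\sum_{n=m}^{l-1}a_n\ge k$, if there is one.

Start from a large $l$ with $\rho_l\ge3\varepsilon$, and form the chain $l,m(l),m(m(l)),\dots$. It ends in a fixed finite set of indices, and its length tends to infinity with $l$. So $\rho$ cannot increase by more than $\varepsilon/(2k)$ at every link. At the first link $(l,m)$ where it does not, we have $\rho_l\ge3\varepsilon$ and $\rho_m\le\rho_l+\varepsilon/(2k)$. By (8),
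$$2\varepsilon<\rho_l-\varepsilon/(2k)\le\tilde\rho_n\le\rho_l+\varepsilon/k\quad(m\le n\le l),$$
which gives (9).

Choose successive disjoint intervals $I_k=\{m,\dots,l-1\}$ satisfying (9). Put $s_k=\sum_{I_k}a_n$ and $t_k=\varepsilon/\rho_l\le1/3$. Write $E_k$ for the average over $I_k$ with weights $a_n/s_k$. For $n\in I_k$, now put $y_n=z+t_k(x_n-z)$ and choose $v_n\in Ay_n$. Then $\|y_n-z\|\to\varepsilon$, and $\{v_n\}$ is bounded.

For fixed $p\in\Omega$, (9) shows that $t_k(\|x_m-p\|^2-\|x_l-p\|^2)$ and $\max_{I_k}t_k\|x_n-p\|$ are bounded in $k$. Summing (6) over $I_k$ and multiplying by $t_k/(2s_k)$, we obtain
$$\limsup_{k\to\infty}\Big\{\frac{\kappa^2}{s_k}\sum_{n\in I_k}t_kD_n(p)+E_k\big[t_k\langle w_n,x_n-p\rangle\big]\Big\}\le0.\tag{10}$$
For $p=z$, the second term is bounded below by (7), so the first is bounded. Since $a_n\to0$, (7) and (10) yield
$$E_k\|y_n-U_ny_n\|^2\to0,\qquad\limsup_{k\to\infty}E_k\langle v_n,y_n-z\rangle\le0.\tag{11}$$

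*Step 3: a limit measure with barycenter $z$.* The points
$$\xi_n=\big(y_n,\ v_n,\ \langle v_n,y_n-z\rangle,\ \|y_n-U_ny_n\|^2\big)$$
lie in a closed ball of a separable Hilbert space. This ball is compact and metrizable in the weak topology. After passing to a subsequence of $k$, the probability measures $s_k^{-1}\sum_{I_k}a_n\delta_{\xi_n}$ converge to a probability measure $\mu$ on it, and $t_k\to t\le1/3$. Every point $\xi=(y,w,c,d)$ of the support $X$ of $\mu$ is the weak limit of a subsequence of $\{\xi_n\}$.

By (11), $d=0$ on $X$. Lemma 2.2 then gives $y\in\Omega$, and so $c\ge\langle v,y-z\rangle\ge0$ on $X$. By (11) again, $c=0$ on $X$.

The barycenter $\bar y=\int y\,d\mu$ lies in $\Omega$. Take $\bar w\in A\bar y$. By monotonicity,
$$\langle\bar w,\ y_n-z-t_k(\bar y-z)\rangle\le t_k\langle w_n,x_n-\bar y\rangle .$$
Hence (10), with $p=\bar y$, gives $(1-t)\langle\bar w,\bar y-z\rangle\le0$. By (R1), $\bar y=z$.

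*Step 4: from the barycenter to the iterates.* Let $\xi=(y,w,0,0)$ and $\xi'=(y',w',0,0)$ belong to $X$. In $\langle v_n-v_j,y_n-y_j\rangle\ge0$, let first $\xi_j\rightharpoonup\xi'$ and then $\xi_n\rightharpoonup\xi$. We find
$$B(\xi,\xi'):=\langle w,y'-z\rangle+\langle w',y-z\rangle\le0 .$$
Since $\bar y=z$,
$$\int B(\xi,\xi')\,d\mu(\xi')=\Big\langle\int w'\,d\mu(\xi'),\ y-z\Big\rangle .$$
The right side is a continuous nonpositive function of $\xi\in X$ with integral zero, so it vanishes on $X$. Thus, for each $\xi\in X$, the continuous nonpositive function $B(\xi,\cdot)$ has integral zero and also vanishes on $X$. In particular $B(\xi,\xi)=0$, that is, $\langle w,y-z\rangle=0$.

Fix $\xi\in X$ and a subsequence with $\xi_n\rightharpoonup\xi$. Put $u=(y+z)/2\in\Omega$ and take $w_u\in Au$. Then
$$\langle w_u,u-z\rangle=\lim\langle w_u,y_n-u\rangle\le\lim\langle v_n,y_n-u\rangle=-\tfrac12\langle w,y-z\rangle=0.$$
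By (R1), $u=z$, so $y=z$. Along the subsequence we therefore have $y_n\rightharpoonup z$ and $\langle v_n,y_n-z\rangle\to0$. By (R2), $y_n\to z$, contrary to $\|y_n-z\|\to\varepsilon$. □

Under (C2), put $\lambda_n=\alpha_n\gamma_n$, $\bar x_0=0$ and $\bar x_n=(1-\lambda_n)\bar x_{n-1}+\lambda_nx_n$.

**Lemma 3.2.** *Assume* (C1) *and* (C2).

(i) *If $\{x_n\}$ is bounded, every weak cluster point of $\{\bar x_n\}$ lies in $VI(\Omega,A)$.*

(ii) *If $\emptyset\ne VI(\Omega,A)\subset A^{-1}0$, then $x_n\to P_{VI(\Omega,A)}0$.*

*Proof.* For $n\le N$ put $\pi_n=\prod_{j=n+1}^N(1-\lambda_j)$ and $\omega_n=\lambda_n\pi_n=\pi_n-\pi_{n-1}$, so that $\bar x_N=\sum_{n\le N}\omega_nx_n$. As $N\to\infty$, each $\pi_n$ tends to $0$ and $\sum\omega_n\to1$.

(i) Fix $p\in\Omega$ and put $\phi_n=\|x_n-p\|^2$. Since $\gamma_n\pi_n-\gamma_{n-1}\pi_{n-1}\le\gamma_n\omega_n$, summation by parts gives
$$\sum_{n\le N}\gamma_n\pi_n(\phi_n-\phi_{n+1})\le\Big(\gamma_1\pi_1+\sum_{n\le N}\gamma_n\omega_n\Big)\sup_n\phi_n\to0.$$
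Multiplying (4) by $\gamma_n\pi_n$ and summing, we obtain
$$\limsup_{N\to\infty}\Big\{\kappa^2\sum_{n\le N}\gamma_n\pi_nD_n(p)+\sum_{n\le N}\omega_n\langle w_n,x_n-p\rangle\Big\}\le0.\tag{12}$$
The second sum is bounded, hence so is the first. As $\omega_n=\alpha_n\gamma_n\pi_n$ and $\alpha_n\to0$, it follows that $\sum\omega_n\|x_n-U_nx_n\|^2\to0$.

By Lemma 2.2, an open half-space containing $\Omega$ contains every $x_n$ for which $\|x_n-U_nx_n\|$ is small enough. The total weight of the remaining $x_n$ tends to zero. By separation, every weak cluster point $\bar x$ of $\{\bar x_N\}$ lies in $\Omega$. Monotonicity and (12) give $\langle w,\bar x-p\rangle\le0$ for all $p\in\Omega$ and $w\in Ap$. Lemma 2.3 finishes the proof of (i).

(ii) Put $z=P_{VI(\Omega,A)}0$. Since $0\in Az$, (5) gives
$$\|x_{n+1}-z\|^2\le(1-\lambda_n)\|x_n-z\|^2+\lambda_n\big(-2\langle z,x_n-z\rangle+o(1)\big).$$
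As $-2\langle z,x_n-z\rangle\le\frac12\|x_n-z\|^2+2\|z\|^2$, the sequence is bounded. Iterating the inequality, we get $\|x_{N+1}-z\|^2\le-2\langle z,\bar x_N-z\rangle+o(1)$. By (i) and the choice of $z$, the upper limit of the right side is at most $0$. □

For the converse, let $g:H\to\mathbf R$ be convex and $1$-Lipschitz, and write
$$\operatorname{prox}_{rg}q=\operatorname*{argmin}_u\big\{rg(u)+\tfrac12\|u-q\|^2\big\}.$$
A *proximal method* is defined like a method, except that it requests pairs $(q,r)$ and receives $(u,g(u))$, where $u=\operatorname{prox}_{rg}q$.

Let $G(q)=\min_u\{g(u)+\frac12\|u-q\|^2\}$ be the Moreau envelope of $g$. It is convex, has the same minimizers as $g$, and has a $1$-Lipschitz gradient. Moreover [2],
$$\nabla G=I-\operatorname{prox}_g,\qquad\operatorname{prox}_{rG}q=q+\frac r{1+r}\big(\operatorname{prox}_{(1+r)g}q-q\big).\tag{13}$$
If $g$ has minimizers, the following two problems have $\Omega=\operatorname{argmin}g$:

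(P1) $C=H$, $S=I$, $T(x,y)=G(y)-G(x)$;

(P2) $C$ is a given closed ball containing $\operatorname{argmin}g$, $S=\operatorname{prox}_g|_C$, $T=0$.

By (13), a method applied to (P1) or (P2) can be simulated by a proximal method.

An exact evaluation could certify that a point belongs to $\Omega$. The next lemma uses one spare dimension to prevent this. We give $\mathbf N^{\mathbf N}$ the product topology and write $\nu|j$ for the first $j$ terms of $\nu$.

**Lemma 3.3.** *Let $e\perp e'$, $\|e\|=1$ and $0<\|e'\|\le1$, and put $\Lambda_\theta y=y+\theta\langle y,e\rangle e'$. For each finite word $\sigma$ over $\mathbf N$, let $K_\sigma$ be a nonempty closed convex subset of $\{y\perp e':\|y\|\le R\}$, with $K_{\sigma'}\subset K_\sigma$ when $\sigma'$ extends $\sigma$. Put $K(\nu)=\bigcap_jK_{\nu|j}$, and suppose that $Z=K(\nu)\cap e^\perp$ does not depend on $\nu$.*

*Given countably many proximal methods, there are $\theta\in[0,1]$ and convex $1$-Lipschitz functions $g_\nu$ with $\operatorname{argmin}g_\nu=\Lambda_\theta K(\nu)$ such that every output of each method on $g_\nu$ is a locally constant function of $\nu$.*

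*Proof.* For $j\in\mathbf N$, rational $s\in[0,1]$ and a word $\sigma$, put
$$\varphi_{j,s,\sigma}(y)=\frac1j\max\Big\{\operatorname{dist}(y,\Lambda_sK_\sigma)-\frac1j,\ 0\Big\}.$$
This function is convex, $(1/j)$-Lipschitz and at most $(\|y\|+2R)/j$. Let $\mathcal G$ consist of $0$ and all finite maxima of such functions. Let $Q$ be the set of points that the given methods can request when each earlier request is answered according to some member of $\mathcal G$, not necessarily the same one. Both $\mathcal G$ and $Q$ are countable.

A point $q\notin e^\perp$ lies in $\Lambda_\theta(e'^\perp)$ for at most one $\theta$, since this requires $\langle q,e'\rangle=\theta\langle q,e\rangle\|e'\|^2$. Hence we can fix $\theta$ so that
$$Q\cap\Lambda_\theta K(\nu)\subset Z\quad\text{for all }\nu.\tag{14}$$
Choose rational $\theta_j\in[0,1]$ with $R|\theta_j-\theta|\le1/(2j)$, and put $g_\nu=\sup_j\varphi_{j,\theta_j,\nu|j}$.

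The set $\Omega_\nu=\Lambda_\theta K(\nu)$ is nonempty by weak compactness. The $j$th function in the supremum vanishes within distance $1/(2j)$ of it. Conversely, $g_\nu(y)=0$ implies $\operatorname{dist}(y,\Lambda_\theta K_{\nu|j})\le3/(2j)$ for all $j$, so $y\in\Omega_\nu$. Thus $\operatorname{argmin}g_\nu=\Omega_\nu$. For each $j$ we also have $g_\nu\le\|\cdot-y\|/j$ near any $y\in\Omega_\nu$, so $\partial g_\nu(y)=\{0\}$.

Consider a request $(q,r)$ with $q\in Q$. If $q\in Z$, the answer is $(q,0)$ for every $\nu$, as it is for the zero function. Otherwise $q\notin\Omega_\nu$ by (14). Then $u=\operatorname{prox}_{rg_\nu}q\notin\Omega_\nu$, because $q-u\in r\partial g_\nu(u)$. So $g_\nu(u)>0$.

Take $n$ with $(\|u\|+1+2R)/n<g_\nu(u)/2$. Near $u$, every $g_{\nu'}$ with $\nu'|n=\nu|n$ equals $\max_{j\le n}\varphi_{j,\theta_j,\nu|j}\in\mathcal G$. By convexity, all these functions give the same answer to $(q,r)$.

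In both cases the answer is locally constant in $\nu$ and is that of a member of $\mathcal G$. So the next requested point is again in $Q$, and induction completes the proof. □

**Lemma 3.4.** *Let $\dim H\ge3$, and suppose that $A$ is not rotund at some $x$ with $0\notin Ax$. Then there is a closed ball with the following property. No proximal method converges strongly to a point of $VI(\operatorname{argmin}g,A)$ for all convex $1$-Lipschitz $g$ whose set of minimizers is nonempty and lies in that ball. If* (R1) *fails at $x$, the same is true for weak convergence.*

*Proof.* If (R1) fails for $x$ and $y\ne x$, monotonicity shows that $Au\perp y-x$ for every $u$ in the open segment $(x,y)$. Since $A^{-1}0$ is closed, some such $u$ has $0\notin Au$, and we translate it to the origin. If only (R2) fails, we translate $x$ to the origin.

Let $e$ be the normalized element of least norm in $A0$. By Lemma 2.3, there are $\delta>0$ and $0<c<M$ such that $\|w\|\le M$ and $\langle w,e\rangle\ge2c$ whenever $\|u\|\le\delta$ and $w\in Au$. Choose $e'\perp e$ with $\|e'\|=c/M$. If (R1) fails, choose it orthogonal to the segment as well; this uses $\dim H\ge3$.

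Put $e_\theta=e+\theta e'$ and $t=c/(32M)$. For $\theta\in[0,1]$ and $w$ as above, $\|e_\theta\|\le2$ and $\langle w,e_\theta\rangle\ge c$. If $b$ and $p=\tau b+\zeta$ have norm at most $\delta$ and $|\tau|\le1/2$, then $\langle w_b-w,b-p\rangle\ge0$ gives
$$\langle w,b\rangle\le\langle w_b,b\rangle+4M\|\zeta\|\qquad(w\in Ap,\ w_b\in Ab).\tag{15}$$

We construct a compact convex set $Z\subset\{e,e'\}^\perp$, a bounded sequence $\{y_j\}\subset\{e,e'\}^\perp$ with all weak cluster points in $Z$, and numbers $\eta_j\in(0,\delta/4]$ tending to $0$, such that
$$\langle w,q-p\rangle>0\quad\text{if }p=y_j-\eta_je_\theta,\ \theta\in[0,1],\ w\in Ap,\ q\in Z.\tag{16}$$

*Case 1: (R1) fails.* Take $d\ne0$ with $\|d\|\le\delta$ and $\pm d$ in the open segment. Put $Z=[-td,td]$, $y_j=(-1)^jtd$ and $\eta_j=\delta/(4j)$. Applying (15) to $b=\pm d$ gives $|\langle w,d\rangle|\le8M\eta_j$. Therefore $\langle w,q-p\rangle\ge(c-16tM)\eta_j>0$.

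*Case 2: (R2) fails.* Take a subsequence of the offending sequence that is bounded away from $0$, and contract it towards $0$. By monotonicity, we get $d_j\rightharpoonup0$ and $v_j\in Ad_j$ with $\|d_j\|=\varepsilon\in(0,\delta]$ and $\limsup\langle v_j,d_j\rangle\le0$. Let $P$ be the orthogonal projection onto $\{e,e'\}^\perp$. Discarding finitely many terms, choose $\eta_j\to0$ in $(0,\delta/4]$ with
$$\|d_j-Pd_j\|\le\eta_j,\qquad\langle v_j,d_j\rangle\le M\eta_j.$$
Put $Z=\{0\}$ and $y_j=tPd_j$. Then $p=td_j+\zeta$ with $\|\zeta\|\le3\eta_j$, so (15) gives $\langle w,d_j\rangle\le13M\eta_j$. Hence $\langle w,p\rangle\le(14tM-c)\eta_j<0$.

This proves (16) in both cases. Now define
$$K_\sigma=\overline{\operatorname{conv}}\big(Z\cup\{y_j-\eta_je:\ j\text{ does not occur in }\sigma\}\big).$$
For every $\ell\in H$ we have $\limsup_j\langle\ell,y_j-\eta_je\rangle\le\max_Z\langle\ell,\cdot\rangle$. By separation, $K(\nu)$ is therefore given by the same formula, with $\nu$ in place of $\sigma$.

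The set $K_\emptyset$ is the convex hull of $K_{(1,\dots,n)}$ and the points $y_j-\eta_je$, $j\le n$. The functional $\langle\cdot,e\rangle$ is nonpositive on the former and negative on the latter. So $K_\emptyset\cap e^\perp\subset\bigcap_nK_{(1,\dots,n)}=Z$, and Lemma 3.3 applies. All the sets $\Lambda_\theta K(\nu)$ lie in the ball of radius $2\delta$ about the origin.

Suppose that a proximal method always succeeds. Take $\theta$ and $g_\nu$ from Lemma 3.3, and put $p_j=y_j-\eta_je_\theta$. If the range of $\nu$ is $\mathbf N\setminus\{j\}$, then $\operatorname{argmin}g_\nu=\operatorname{conv}(Z\cup\{p_j\})$. By (16) and Lemma 2.3, the only solution of the variational inequality on this set is $p_j$.

Put $|y|=|\langle y,d\rangle|$ in Case 1 and $|y|=\|y\|$ in Case 2. There is $c_1>0$ such that $\limsup_j|p_j-y|>3c_1$ for all $y\in H$. Start with the empty word $\sigma_0$, with $j_0=1$ and $n_0=0$.

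Given $\sigma_{k-1}$, choose $j_k$ not occurring in it with $|p_{j_k}-p_{j_{k-1}}|>3c_1$. Extend $\sigma_{k-1}$ to a sequence $\nu$ with range $\mathbf N\setminus\{j_k\}$. On $g_\nu$, some output with index $n_k>n_{k-1}$ satisfies $|x_{n_k}-p_{j_k}|<c_1$. In Case 1, weak convergence suffices for this. By local constancy, $\nu$ has an initial word $\sigma_k$, longer than $\sigma_{k-1}$, all of whose extensions give this same output.

Let $\nu$ be the union of the words $\sigma_k$. On $g_\nu$ we have $|x_{n_k}-x_{n_{k-1}}|>c_1$ for all $k\ge2$. The outputs do not converge strongly, and in Case 1 they do not converge weakly. □

*Proof of Theorem 3.1.* Assume (b). If some $z\in VI(\Omega,A)$ has $0\notin Az$, then it is the only solution by (R1), and $x_n\to z$ by Lemma 3.1. Otherwise Lemma 3.2(ii) applies. This proves (c). Clearly (c) implies (a). Finally, (a) implies (b) by Lemma 3.4, applied through either (P1) or (P2). □

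The same lemmas give two corollaries.

**Corollary 3.1.** *Let $H$ and $A$ be as in Theorem 3.1. Some method converges weakly to a point of $VI(\Omega,A)$ for every problem with bounded $C$ if and only if* (R1) *holds at every $x$ with $0\notin Ax$. In that case, under* (C1) *and* (C2), *the averages $\bar x_n$ do so.*

*Proof.* Necessity follows from Lemma 3.4 and (P2). Conversely, if $C$ is bounded, then $S(C)$ is bounded and
$$\|x_{n+1}\|\le(1-b_n+(L+1)\alpha_n)\|x_n\|+O(1).$$
So $\{x_n\}$ is bounded. By (R1), the nonempty set $VI(\Omega,A)$ is either a singleton or contained in $A^{-1}0$. Apply Lemma 3.2(i) or (ii), respectively. □

**Corollary 3.2.** *Let $\dim H\ge3$, let $f:H\to H$ be nonexpansive, and put $A=I-f$. Suppose that $f$ has no fixed point or that $H$ is finite dimensional. If any method satisfies Theorem* 3.1(a), *then so does the unchanged scheme (1), under* (C1). *In finite dimensions, this happens exactly when there are no $x\ne y$ with*
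$$x-f(x)=y-f(y)\ne0,\qquad\langle x-f(x),y-x\rangle=0 .$$

*Proof.* The last assertion is (b), rewritten by means of (2). By Lemma 3.1, it remains to treat the case where $\dim H<\infty$ and $\Omega\cap F(f)\ne\emptyset$. By (2) and (4), for all large $n$ and all $p\in\Omega\cap F(f)$,
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\kappa^2\|x_n-U_nx_n\|^2-\tfrac12\alpha_n\|x_n-f(x_n)\|^2 .$$
Hence $x_n-U_nx_n\to0$ and $\liminf\|x_n-f(x_n)\|=0$. So some cluster point $p$ lies in $\Omega\cap F(f)\subset VI(\Omega,A)$, and the inequality gives $x_n\to p$. □

For example, every nonzero translation fails the condition. On the other hand, the mapping $f(s,y)=(s-1,0)$ on $\mathbf R\times H_1$, where $H_1$ is a Hilbert space, satisfies it. This mapping has no fixed point and is isometric along the first axis. For a contraction $f$, the operator $I-f$ is rotund everywhere, so Lemma 3.1 contains Theorem 1.1.

## 4. Applications

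We first minimize a convex function $h$ over the minimizers of a convex function $G$. With $S=I$ and $T(x,y)=G(y)-G(x)$, we have $\Omega=\operatorname{argmin}G$. For continuous $h$, the set $VI(\Omega,\partial h)$ consists of the minimizers of $h$ on $\Omega$.

**Theorem 4.1.** *Let $\dim H\ge3$, and let $h:H\to\mathbf R$ be continuous and convex, with $\partial h$ of linear growth. The following are equivalent.*

(a) *Some deterministic method using values, gradients and proximal points of $G$ converges strongly to a minimizer of $h$ on $\operatorname{argmin}G$, for every convex $G:H\to\mathbf R$ with $1$-Lipschitz gradient for which such a minimizer exists.*

(b) *The function $h$ is not constant on any nondegenerate segment outside $\operatorname{argmin}h$, and $y_n\to x$ whenever $y_n\rightharpoonup x\notin\operatorname{argmin}h$ and $h(y_n)\to h(x)$.*

*If* (b) *holds, then (3), with $A=\partial h$ and under* (C1) *and* (C2), *converges strongly to such a minimizer for every lower semicontinuous convex $G:C\to\mathbf R$ for which one exists.*

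*Proof.* By Theorem 3.1, Lemma 3.4 and (13), it suffices to show that (b) is equivalent to rotundity of $\partial h$ outside $\operatorname{argmin}h$.

If (R1) fails for $x$ and $y$, the subgradient inequalities show that $h$ is constant on $[x,y]$. Conversely, if $h$ is constant on a segment, the subgradients at its interior points are orthogonal to it, so (R1) fails there.

Let $y_n\rightharpoonup x$. If $w_n\in\partial h(y_n)$ and $\limsup\langle w_n,y_n-x\rangle\le0$, then $h(y_n)\to h(x)$ by the subgradient inequality and weak lower semicontinuity. Thus the second part of (b) implies (R2). Conversely, suppose that $h(y_n)\to h(x)$. Put $q_n=(x+y_n)/2$ and take $w_n\in\partial h(q_n)$. Then $\langle w_n,q_n-x\rangle\le h(y_n)-h(q_n)$, whose upper limit is at most $0$. So (R2) gives $q_n\to x$, and hence $y_n\to x$. □

Thus no such method exists for a nonzero linear function or for the $\ell^1$ norm on $\mathbf R^3$. For $h(x)=\frac12\|Bx-b\|^2$, with $B\ne0$ bounded and linear, one exists exactly when $B$ is bounded below. Indeed, a nontrivial kernel violates the first part of (b). If $B$ is injective but not bounded below, there are unit vectors $d_n\rightharpoonup0$ with $Bd_n\to0$, which violates the second part.

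Next we ask how many limits are needed when one is not enough. Let $f_1,\dots,f_m:H\to H$ be nonexpansive, where $m\ge1$. For a problem with bounded $\Omega$, put
$$\Omega_0=\Omega,\qquad\Omega_i=VI(\Omega_{i-1},I-f_i)\quad(1\le i\le m).$$
These sets are nonempty, closed and convex. A *tower of height $k$* is a family of methods indexed by $(n_1,\dots,n_{k-1})\in\mathbf N^{k-1}$, all of which know $f_1,\dots,f_m$. Denote their outputs by $x_{n_1,\dots,n_k}$. The tower *finds* the point
$$\lim_{n_1\to\infty}\cdots\lim_{n_k\to\infty}x_{n_1,\dots,n_k},$$
provided that all these strong limits exist.

**Theorem 4.2.** (i) *Some tower of height $m+1$ finds $P_{\Omega_m}0$ for every problem with bounded $\Omega$.*

(ii) *Let $\dim H\ge m+2$, let $e_1,\dots,e_m$ be orthonormal, and let $f_i(x)=x-e_i$. No tower of height $m$ finds a point of $\Omega_m$ for every problem with bounded $\Omega$.*

*Proof.* (i) We iterate the classical Browder–Tikhonov regularization. For $t_1,\dots,t_m>0$, put $B_{m+1}=I$ and $B_i=I-f_i+t_iB_{i+1}$. Each $B_i$ is Lipschitz and strongly monotone, so $VI(\Omega_{i-1},B_i)$ is a single point $z_i$. By Lemma 3.1, one limit finds $z_1$.

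Fix $t_{i+1},\dots,t_m$ and let $t_i\to0$. Since $z_{i+1}\in\Omega_i$, we have $\langle z_i-f_i(z_i),z_i-z_{i+1}\rangle\ge0$, and hence $\langle B_{i+1}z_i,z_i-z_{i+1}\rangle\le0$. With $c>0$ a constant of strong monotonicity of $B_{i+1}$, this gives
$$c\|z_i-z_{i+1}\|^2\le-\langle B_{i+1}z_{i+1},z_i-z_{i+1}\rangle .$$
So $z_i$ stays bounded, and by Lemma 2.3 its weak cluster points lie in $\Omega_i$. The same inequality now gives $z_i\to z_{i+1}$. Taking the limits in $t_1,\dots,t_m$ in turn, we reach $z_{m+1}=P_{\Omega_m}0$.

(ii) We use the Borel classes of $\mathbf N^{\mathbf N}$. Here $\Sigma^0_1$ is the class of open sets, $\Pi^0_k$ consists of the complements of $\Sigma^0_k$ sets, and $\Sigma^0_{k+1}$ consists of the countable unions of $\Pi^0_k$ sets. We need two standard facts [13, Theorems 22.16 and 24.3].

- Any two disjoint $\Pi^0_{m+1}$ sets are separated by a set in $\Sigma^0_{m+1}\cap\Pi^0_{m+1}$, but there are disjoint $\Sigma^0_{m+1}$ sets $V_1,V_2$ that are not so separated.
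- Under an $m$-fold iterated pointwise limit of continuous real functions, preimages of closed sets are $\Pi^0_{m+1}$.

Say that a family of nonempty sets $K(\nu)\subset[1,2]^d$ has *class $k$* if
$$K(\nu)=[1,2]^d\cap\bigcap\{Y_i:\nu\in W_i\}$$
for nonempty closed convex sets $Y_i\subset[1,2]^d$ and $\Sigma^0_k$ sets $W_i$, $i\in\mathbf N$.

We claim that if $K$ has class $k+1$, there is a family $K'(\nu)\subset[1,2]^{d+1}$ of class $k$ on which the minimizers of the first coordinate form a set $\{s(\nu)\}\times K(\nu)$.

After splitting each $W_i$ and renumbering, we may assume that every $W_i$ is $\Pi^0_k$. Put $\psi_i(y)=\operatorname{dist}(y,Y_i)/\sqrt d$, which lies in $[0,1]$ on the cube, and let
$$K'(\nu)=\Big\{(s,y)\in[1,2]^{d+1}:\ s\ge1+\sum_{i:\,\nu\notin W_i}2^{-i}+\sum_{i:\,\nu\in W_i}2^{-i}\psi_i(y)\Big\}.$$
The last sum vanishes exactly on $K(\nu)$, so the minimizers are as claimed. Since $\psi_i\le1$, the set $K'(\nu)$ is cut out of the cube by the convex constraints
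$$s\ge1+\sum_{i\in J}2^{-i}+\sum_{i\notin J}2^{-i}\psi_i(y),$$
where $J$ runs over the finite sets with $\nu\notin\bigcup_{i\in J}W_i$. For each $J$ this is a $\Sigma^0_k$ condition on $\nu$. The claim follows.

Start with the family equal to $\{1\}$ on $V_1$, to $\{2\}$ on $V_2$, and to $[1,2]$ elsewhere. It has class $m+1$. Applying the claim $m$ times gives a family $K(\nu)\subset[1,2]^{m+1}$ of class $1$. After its first $m$ coordinates are minimized in turn, the last coordinate equals $1$ if $\nu\in V_1$ and $2$ if $\nu\in V_2$.

Extend $e_1,\dots,e_m$ to an orthonormal system $e_1,\dots,e_{m+2}$, and identify $\mathbf R^{m+1}$ with the span of the first $m+1$ vectors. Let $K_\sigma$ be the intersection of the cube with those $Y_i$ for which $W_i$ contains every extension of $\sigma$. The sets $W_i$ are now open, so $K(\nu)=\bigcap_jK_{\nu|j}$.

Suppose that a tower of height $m$ succeeds. Apply Lemma 3.3 to its countably many methods, through (P1), with $e=e_1$, $e'=e_{m+2}$ and $Z=\emptyset$. The map $\Lambda_\theta$ preserves the first $m+1$ coordinates, and $\Omega_i$ is the set of minimizers of the $i$th coordinate on $\Omega_{i-1}$.

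Let $\Phi(\nu)$ be the $(m+1)$st coordinate of the point found for $g_\nu$. It is an $m$-fold iterated limit of continuous functions. So $\Phi^{-1}(1)\supset V_1$ and $\Phi^{-1}(2)\supset V_2$ are disjoint $\Pi^0_{m+1}$ sets. Separating them separates $V_1$ and $V_2$, a contradiction. □

## References

[1] H. Attouch, M.-O. Czarnecki and J. Peypouquet, Prox-penalization and splitting methods for constrained variational problems, *SIAM J. Optim.*, **21** (2011), 149–173.

[2] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[3] E. Blum and W. Oettli, From optimization and variational inequalities to equilibrium problems, *Math. Student*, **63** (1994), 123–145.

[4] F.E. Browder, Fixed point theory and nonlinear problems, *Bull. Amer. Math. Soc. (N.S.)*, **9** (1983), 1–39.

[5] R.E. Bruck, A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space, *J. Math. Anal. Appl.*, **48** (1974), 114–126.

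[6] R.E. Bruck, On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space, *J. Math. Anal. Appl.*, **61** (1977), 159–164.

[7] A. Cabot, Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization, *SIAM J. Optim.*, **15** (2005), 555–572.

[8] P.L. Combettes and S.A. Hirstoaga, Equilibrium programming in Hilbert spaces, *J. Nonlinear Convex Anal.*, **6** (2005), 117–136.

[9] L.C. Evans, *Weak Convergence Methods for Nonlinear Partial Differential Equations*, Amer. Math. Soc., 1990.

[10] E.M. Gold, Language identification in the limit, *Inform. and Control*, **10** (1967), 447–474.

[11] A.C. Hansen, On the solvability complexity index, the $n$-pseudospectrum and approximations of spectra of operators, *J. Amer. Math. Soc.*, **24** (2011), 81–124.

[12] S. Iemoto and W. Takahashi, Viscosity approximation methods for equilibrium problem and nonexpansive mapping in Hilbert spaces, *Yokohama Math. J.*, **54** (2008).

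[13] A.S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.

[14] P.-E. Maingé and A. Moudafi, Strong convergence of an iterative method for hierarchical fixed-point problems, *Pac. J. Optim.*, **3** (2007), 529–538.

[15] A. Moudafi, Viscosity approximation methods for fixed-points problems, *J. Math. Anal. Appl.*, **241** (2000), 46–55.

[16] A. Moudafi and P.-E. Maingé, Towards viscosity approximations of hierarchical fixed-point problems, *Fixed Point Theory Appl.*, **2006**, Art. ID 95453.

[17] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[18] E. Neumann, Computational problems in metric fixed point theory and their Weihrauch degrees, *Log. Methods Comput. Sci.*, **11** (2015), no. 4.

[19] M. Solodov, An explicit descent method for bilevel convex optimization, *J. Convex Anal.*, **14** (2007), 227–237.

[20] T. Suzuki, Moudafi's viscosity approximations with Meir–Keeler contractions, *J. Math. Anal. Appl.*, **325** (2007), 342–352.

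[21] S. Takahashi and W. Takahashi, Viscosity approximation methods for equilibrium problems and fixed point problems in Hilbert spaces, *J. Math. Anal. Appl.*, **331** (2007), 506–515.

[22] H.-K. Xu, Viscosity method for hierarchical fixed point approach to variational inequalities, *Taiwanese J. Math.*, **14** (2010), 463–478.

[23] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, North-Holland, 2001, 473–504.

[24] H. Zhang, L. Chen, J. Xu and J. Zhang, Functionally constrained algorithm solves convex simple bilevel problems, *Adv. Neural Inf. Process. Syst.*, **37** (2024).
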